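\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wt}{W_{\mathrm{true}}}
\newcommand{\Dt}{D_{\mathrm{true}}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\q}{\mathsf{q}}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Convolutional Analysis Operator Learning:\\ Global Convergence from Any Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolutional analysis operator learning (CAOL) trains sparsifying filters by alternating hard thresholding with an orthogonal Procrustes update. Recovery guarantees for this iteration have required a start close to the answer. This paper removes that requirement. The first result shows that, for noisy Bernoulli--Gaussian patches, the expected $\ell^0$-penalized cost has no spurious local minima. It holds for every filter size, sparsity level and noise level when the threshold lies in an explicit range, and it can fail for small thresholds. The second result needs no sparsity model. It shows that the deterministic iteration, run on one fixed dataset with very slightly decreasing thresholds, escapes saddle points in polynomial time. Together they prove that, given polynomially many training images, CAOL recovers all the filters from any initialization. With $L$ images and filters of $R$ taps, the squared error is $O(R\log L/L)$, with no error floor.
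\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parsifying} filters learned from data are widely used in image denoising and reconstruction. \emph{Convolutional analysis operator learning} (CAOL) \cite{CF}, data-driven tight frames \cite{Cai} and unitary transform learning \cite{RB} train them with the same two steps: hard-threshold the filter responses, then refit the filters by solving a Procrustes problem. The iteration is cheap, and in experiments it is insensitive to initialization \cite{RMN}. Chun, Hong, Adcock and Fessler \cite{CHAF} asked what is gained by giving it more training images. They bounded the error of one filter update in terms of the mismatch in the current sparse codes, and their high probability bound has a floor that more data does not lower. The codes, however, are produced by the algorithm itself from the same images. That the whole iteration finds the true filters has been known only for starts already near them \cite{RMN,Liang}.

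This paper gives a global answer. Our first main result concerns the \emph{landscape}: under the Bernoulli--Gaussian model and for a moderate threshold, the true filters are the only local minimizers of the expected CAOL cost. (See Theorem~\ref{t:land} and Proposition~\ref{p:small}.) Our second main result concerns the \emph{dynamics}: for general noisy images, the iteration reaches an approximate second-order critical point in polynomial time. It uses no random start, no injected noise and no fresh samples. (See Theorem~\ref{t:esc}.) The mechanism is that hard thresholding is discontinuous, so each new threshold draws unused randomness from the same dataset. Combining the two results gives recovery of all filters from an arbitrary start, with an error that vanishes as the dataset grows. (See Theorem~\ref{t:main}.)

\section{Backgrounds and Preliminaries}

\subsection{CAOL with orthogonality constraints}

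We consider images $x_1,\dots,x_L\in\RR^N$ with circular boundary, and $R\ge2$ real filters of $R$ taps each. Let $P_n\in\{0,1\}^{R\times N}$ extract the patch at position $n$, and let $\Omega$ be the set of positions used. Ordinary convolution uses all positions and strided convolution uses a sublattice. Orthogonal dictionary learning is the case $|\Omega|=1$, $N=R$. If $|\Omega|>1$, we assume that each side of the filter is at most half the corresponding side of the image. Let $\Psi_l$ have rows $(P_nx_l)^T$, $n\in\Omega$. The CAOL problem \cite{CF,CHAF} is
\begin{equation}
\min_{D,\{Z_l\}}\ \sum_{l=1}^L\|\Psi_lD-Z_l\|_F^2+\alpha\|Z_l\|_0,\qquad\text{subj.\ to } DD^T=\tfrac1R I. \tag{P0}
\end{equation}
Put $W=[w_1,\dots,w_R]:=\sqrt R\,D$, which is orthogonal, and $\tau:=\sqrt{R\alpha}$. For an image $x$ write $y_n:=P_nx$. After the codes are eliminated, each response costs $R^{-1}\min\{(w_k^Ty_n)^2,\tau^2\}$. Since $\sum_k(w_k^Ty_n)^2$ does not depend on $W$, minimizing the expected cost is the same as \emph{maximizing}
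\begin{equation}
F(W):=\frac1{2|\Omega|}\sum_{n\in\Omega}\sum_{k=1}^R\E\big((w_k^Ty_n)^2-\tau^2\big)_+ .
\end{equation}
For skew-symmetric $A$, let $F_W'(A)$ and $F_W''(A)$ be the first two derivatives of $s\mapsto F(We^{sA})$ at $0$. We call $W$ \emph{$\gamma$-critical} if $|F_W'(A)|\le\gamma^2$ and $F_W''(A)\le\gamma$ whenever $\|A\|_F=1$. Unmarked norms are Euclidean or Frobenius, and $\Pi$ denotes a signed permutation matrix.

\subsection{The iteration in a matrix form}

For a filter $w$ and a threshold $\rho$, define
\begin{equation}
\Phi(x;w,\rho):=\sum_{n\in\Omega}y_ny_n^T\,\one\{|w^Ty_n|>\rho\},\qquad
\hat m(w,\rho):=\frac1{L|\Omega|}\sum_{l=1}^L\Phi(x_l;w,\rho)\,w .
\end{equation}
Let $\Q(B)$ be the polar factor of $B$, i.e., the orthogonal matrix maximizing $\langle\cdot,B\rangle$. Ties are broken by a fixed measurable rule that is invariant under positive scaling of $B$. A sparse code update followed by a filter update is
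\begin{equation}\label{e:alg}
W_{t+1}=\Q\big(\hat M_t(W_t)\big),\qquad \hat M_t(W):=\big[\hat m(w_1,\tau_{t,1}),\dots,\hat m(w_R,\tau_{t,R})\big],\qquad t=0,1,\dots
\end{equation}
With $\tau_{t,k}=\tau$ this is exact alternating minimization of (P0). We let the thresholds decrease to $\tau$ from just above it:
\begin{equation}\label{e:sched}
\tau_{t,k}:=\tau+\frac{L^{-1/4}}{tR+k}.
\end{equation}
Every step uses the same $L$ images. The start $W_0$ is any orthogonal matrix chosen independently of the data, e.g., the DCT, the identity, or an exact saddle point of $F$.

\subsection{Training data}

The images are i.i.d.\ copies of $x=u+\sigma\xi$, where $0\le\sigma<1$ and $\xi\sim\mathcal N(0,I_N)$ is independent of $u$. We use two conditions.
\begin{itemize}
\item[(A)] \emph{General noisy images.} We have $\sigma>0$, and $\E\exp\{(w^TP_nu)^2/4\}\le2$ for all unit $w$ and all $n\in\Omega$.
\item[(B)] \emph{Sparse patches.} There are an orthogonal $\Wt=\sqrt R\,\Dt$ and $\theta\in(0,1)$ such that, for each $n\in\Omega$, the entries of $\Wt^TP_nu$ are independent. Each is $\mathcal N(0,1-\sigma^2)$ with probability $\theta$, and zero otherwise.
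\end{itemize}
Condition (B) with $\sigma>0$ implies (A). In (B), an active coefficient of a noisy patch has variance one, so $\tau$ is measured in units of its standard deviation. Both conditions allow arbitrary dependence between the patches of an image.

For nonoverlapping patches, (B) can hold with any $\Wt$. For overlapping patches it is restrictive. An example with stride one is the periodic extension of $\Wt s$, where $s$ is Bernoulli--Gaussian, $\Wt$ is any orthogonal circulant, and $R$ divides $N$.

Throughout, $c,C>0$ depend only on $\sigma$, $\tau$ and, under (B), on $\theta$. The exponent $C_0$ is an absolute constant. All three may change from line to line.

\section{Main Results:\\ Global Convergence of CAOL}

Let $\kappa(z):=(z^{-1}e^{1-1/z})^{5/2}$ and $\kappa(0):=0$. We call the threshold \emph{admissible} if
\begin{equation}
\tfrac32\le\tau\le2,\qquad\text{or}\qquad \tau>2\ \text{ and }\ \theta\le\tfrac19\kappa\big(5/(8\tau^2)\big).
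\end{equation}
The first range places no restriction on $R$, $\theta$ or $\sigma$. The following theorem describes the \emph{landscape}.

\begin{theorem}\label{t:land}
Suppose that (B) holds and $\tau$ is admissible. If $0<\gamma\le c/R$, then every $\gamma$-critical $W$ satisfies
\[
\min_\Pi\|W-\Wt\Pi\|_F^2\le CR\gamma .
\]
In particular, the matrices $\Wt\Pi$ are the only local maximizers of $F$, and every other stationary point has a direction with $F_W''(A)>0$.
\end{theorem}

Some lower bound on the threshold is necessary.

\begin{proposition}\label{p:small}
Suppose that (B) holds, and fix $R\ge7$ and $\theta$. For every sufficiently small $\tau>0$, and then every sufficiently small $\sigma$, the function $F$ has a local maximizer that is not global.
\end{proposition}

Theorem~\ref{t:land} alone does not make \eqref{e:alg} efficient. Deterministic first-order methods can need exponential time to pass strict saddles \cite{Du}, and a nonsmooth empirical cost can have spurious minima near population saddles however large the dataset is \cite{WDJ}. Our second theorem describes the \emph{dynamics}. It applies to every threshold and every stride, and it assumes no true filters.

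\begin{theorem}\label{t:esc}
Suppose that (A) holds, $\tau>0$, $0<\gamma\le1$ and $L\ge C(N/\gamma)^{C_0}$. There is $T\le C(R/\gamma)^{C_0}\log^2L$ such that the following holds for every $W_0$. With probability at least $1-L^{-1/20}$, at least half of the iterates $W_0,\dots,W_{T-1}$ of \eqref{e:alg}--\eqref{e:sched} are $\gamma$-critical.
\end{theorem}

The two theorems lead to \emph{global recovery}.

\begin{theorem}\label{t:main}
Suppose that (B) holds with $\sigma>0$, that $\tau$ is admissible, and that $L\ge CN^{C_0}$. For every $W_0$, with probability at least $1-2L^{-1/20}$, there is $\Pi$ such that the filters $D_t=W_t/\sqrt R$ produced by \eqref{e:alg}--\eqref{e:sched} satisfy
\begin{equation}\label{e:main}
\|D_t-\Dt\Pi\|_F^2\le C\,\frac{R\log L}{L}\qquad\text{for all } t\ge CR^{C_0}\log^2L .
\end{equation}
\end{theorem}

The high probability bound of \cite{CHAF} has the floor $5\bar\chi^2$, where $\bar\chi$ measures the correlation between the images and the mismatch in the codes. Under (B), even codes computed from $\Dt$ itself give $\bar\chi=\E[s^2\one\{|s|\le\tau\}]/\E s^2>0$, where $s$ is a noisy coefficient. That bound therefore stays positive as $L\to\infty$, while \eqref{e:main} shows that the actual error tends to zero.

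The results have three limitations. The exponent $C_0$ is large, and we have not tried to reduce it. We treat only real, square filter banks. Finally, the proof of Theorem~\ref{t:esc} uses that the thresholds \eqref{e:sched} are distinct, and we do not prove it for an exactly constant threshold.

\section{Related Works}

Convergence of this type of iteration to critical points is proved in \cite{CF,RB}, and generalization bounds for analysis operators in \cite{Seibert}. The closest recovery results are those of Ravishankar, Ma and Needell \cite{RMN} and of Liang, Zhang, Fattahi and Zhang \cite{Liang}. The latter obtain exact recovery from $O(R/\theta^2)$ noiseless patches whose nonzero coefficients are bounded away from zero. They need a start within Frobenius distance $O((\theta R)^{-1/2})$ of the truth. The recent algorithmic guarantee of \cite{Diaz} for one-sparse orthogonal frames is also local. Global guarantees are known for other methods, such as minimizing an $\ell^1$-type cost over the sphere one filter at a time \cite{SQW,BJS}. Those methods have smaller sample bounds than ours, but the results do not cover the $\ell^0$ cost or the iteration \eqref{e:alg}.

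On the whole orthogonal group, Zhai et al.\ \cite{Zhai} conjectured that the $\ell^4$ norm has no spurious local maximizers. Boumal \cite{Boumal} and Jin \cite{Jin} proved this. Our proof of Theorem~\ref{t:land} uses the rank-two rotation of \cite{Jin}. The CAOL cost is neither polynomial nor a sum over the entries of $W$, and by Proposition~\ref{p:small} the conclusion depends on the threshold. The new steps are a reduction to one filter and the inequality in Lemma~\ref{l:one}.

Polynomial-time escape from saddles is usually obtained by adding noise \cite{JNGKJ}. From that work we borrow the comparison of two trapped runs, and the principle that a run either improves or stays localized. Lemma~\ref{l:two} is a finite-time Lyapunov--Perron estimate; see \cite{Qiu} for that method in saddle avoidance. Lemma~\ref{l:anti} combines two known ideas: small entropy increments make a random walk nearly shift invariant \cite{BDKY}, and adaptivity can be handled by counting transcripts \cite{Dwork}. To our knowledge, their use to show that a reused dataset keeps perturbing a deterministic algorithm is new.

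\section{Proof of Theorem~\ref{t:land}}

Rotate so that $\Wt=I$. Let $\beta_1,\dots,\beta_R$ be the i.i.d.\ Bernoulli$(\theta)$ indicators of the active coefficients. Put $p_{ab}:=W_{ab}^2$ and $V_b:=\sum_ap_{ab}\beta_a$. Given $\beta$, the response $w_b^Ty_n$ is centered Gaussian with variance $\sigma^2+(1-\sigma^2)V_b$. Hence
\[
F(W)=\sum_b\E\phi(V_b),\qquad \phi(v):=\tfrac12\psi_\tau\big(\sigma^2+(1-\sigma^2)v\big),\qquad\psi_\tau(z):=\E(z\chi_1^2-\tau^2)_+ .
\]
We have $\psi_\tau'(z)=\PP(\chi_3^2>\tau^2/z)$. Differentiating again gives, for a constant $\Lambda>0$,
\[
\phi''(v)=\Lambda\,\kappa\big(X\{\sigma^2+(1-\sigma^2)v\}\big),\qquad X:=5/\tau^2\le20/9 .
\]
The function $\kappa$ increases up to $\kappa(1)=1$ and then decreases. It is log-concave on $(0,2]$.

\subsection{Inequality for one filter}

Fix weights $p_a\ge0$ with sum one, and let $V:=\sum_ap_a\beta_a$. Define
\begin{equation}\label{e:g}
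g_a:=\Cov(\beta_a,\phi'(V))=\theta(1-\theta)\,\E\int_0^{p_a}\phi''(V-p_a\beta_a+s)\,ds\ \in[0,\Lambda p_a].
\end{equation}
If $V'$ omits the terms $a$ and $a'$ from $V$, then $g_a-g_{a'}=\theta(1-\theta)\E[\phi'(V'+p_a)-\phi'(V'+p_{a'})]$. Since $\phi'$ is strictly increasing, the $g_a$ are ordered exactly as the $p_a$ are.

\begin{lemma}\label{l:one}
Let $\tau$ be admissible, and let $p=p_i<1$ be the largest weight. Put $q_a:=p_a/(1-p)$ and $U:=\sum_{a\ne i}q_a\beta_a$. Then $g_i\ge cp$, and
\begin{equation}\label{e:one}
2p\,\E\big[\phi''(V)(\beta_i-U)^2\big]-\sum_{a\ne i}q_ag_a\ge cp .
\end{equation}
\end{lemma}

\begin{proof}
We have $U\ge\theta/2$ with probability at least $\theta/2$. On that event, $(1-p)U+s\ge\theta/2$ for $s\ge p/2$. Thus \eqref{e:g} gives $g_i\ge cp$.

\emph{Case 1: $p>1/2$.} Let $\Lambda_*:=\min_{[1/2,1]}\phi''$. We claim that $g_a\le1.97\Lambda_*\theta(1-\theta)p_a$ for $a\ne i$. If $\tau\le2$, this holds because $X\ge5/4$ and
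\begin{equation}\label{e:half}
\kappa\ge0.51\quad\text{on }[0.52,\,20/9].
\end{equation}
If $\tau>2$, then $X<5/4$, and we use
\begin{equation}\label{e:inc}
\kappa(z)\le1.07\,\kappa(z')\quad\text{for }0\le z\le z'\le5/4 .
\end{equation}
When $\beta_i=0$, the argument of $\phi''$ in \eqref{e:g} is at most $1/2$, so the integrand is at most $1.07\Lambda_*$. The event $\beta_i=1$ adds at most $\theta\Lambda\le\Lambda_*/9$ to its mean. This proves the claim.

It follows that $\sum_{a\ne i} q_ag_a\le1.97\Lambda_*(1-p)\Var U$. The first term of \eqref{e:one} is at least $2p\Lambda_*\theta\E(1-U)^2$. Since $\Var U\le\theta(1-\theta)$,
\[
\theta\E(1-U)^2=\theta(1-\theta)^2+\theta\Var U\ge\Var U .
\]
So the left side of \eqref{e:one} is at least $0.03p\Lambda_*\theta(1-\theta)^2$.

\emph{Case 2: $p\le1/2$.} Condition on $U$, and put
\[
z_0:=X\{\sigma^2+(1-\sigma^2)(1-p)U\},\qquad \ell:=X(1-\sigma^2)p,\qquad z_1:=z_0+\ell .
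\]
Then $\ell\le X/2$, $z_1\le X$ and $U(X-\ell)\le z_0$. It suffices to prove
\begin{equation}\label{e:point}
2\big[\theta(1-U)^2\kappa(z_1)+(1-\theta)U^2\kappa(z_0)\big]\ge1.01\,\theta(1-\theta)\,\frac1\ell\int_{z_0}^{z_1}\kappa .
\end{equation}
Indeed, averaging over $U$ then bounds the first term of \eqref{e:one} below by $1.01g_i$, while $\sum_{a\ne i} q_ag_a\le g_i$.

Suppose first that $\tau>2$. If $U\le1/4$, the first term of \eqref{e:point} suffices by \eqref{e:inc}. If $U>1/4$, then $z_0\ge X/8$, so $\kappa(z_0)\ge9\theta$ and the second term suffices.

Now let $3/2\le\tau\le2$. By Cauchy--Schwarz, the bracket in \eqref{e:point} is at least
\[
\theta(1-\theta)\big\{(1-U)\sqrt{\kappa(z_1)}+U\sqrt{\kappa(z_0)}\big\}^2 .
\]
If $z_0\ge0.52$, then \eqref{e:half} finishes the proof. Otherwise define
\[
h(z_0):=z_0\big(1-\sqrt{\kappa(z_0)}\big),\qquad\lambda:=\max\{\ell,\tfrac54-\ell\},\qquad J:=\int_{z_0}^{z_1}\frac{\kappa(z)}{\kappa(z_1)}\,dz .
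\]
Since $U\le z_0/\lambda$ and $\kappa\le1$, the expression in braces is at least $\sqrt{\kappa(z_1)}(1-h/\lambda)$. It remains to show that
\begin{equation}\label{e:num}
2(1-h/\lambda)^2\ge1.01\,J/\ell\qquad\text{for }0\le z_0\le0.52,\quad 0<\ell\le10/9 .
\end{equation}

We first bound $h$. The function $f(y):=\sqrt{\kappa(1/y)}=(ye^{1-y})^{5/4}$ is convex for $y\ge1.9$. Its tangent at $y=3.2$ lies above $1-0.23y$ wherever the latter is positive, so $h\le0.23$. Each set $\{y\ge1.9:h(1/y)\ge s\}=\{y\ge1.9:f(y)+sy\le1\}$ is an interval, so $h$ is unimodal. As $h(0.31)>h(0.4)$, it decreases on $[0.4,0.52]$. Also $h(0.4)<0.21$ and $h(0.45)<0.19$. We now consider three ranges of $\ell$.

If $\ell\le0.45$, then $z_1<1$ and $J\le\ell$, while $2(1-0.23/0.8)^2>1.01$.

If $0.45\le\ell\le0.625$, put $G:=\ell-J$. By log-concavity of $\kappa$, $G$ decreases in $z_0$. Since $\partial_\ell G=(\log\kappa)'(z_1)J$ can change sign only from positive to negative, $G$ is smallest at an endpoint of the range of $\ell$. The following table bounds $G$ at the right end of each range of $z_0$. It uses $\int_0^z\kappa=e^{5/2}(2/5)^{3/2}\,\Gamma(3/2,5/(2z))$, with entries rounded in the safe direction.
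\[
\begin{array}{c|c|cc|cc}
z_0 & h\le & G|_{\ell=0.45}\ge & G|_{\ell=0.625}\ge & 2(1-1.6h)^2\ge & 1.01(1-1.6G)\le\\ \hline
{[0,0.40]} & 0.23 & 0.133 & 0.145 & 0.798 & 0.796\\
{[0.40,0.45]} & 0.21 & 0.104 & 0.107 & 0.881 & 0.843\\
{[0.45,0.52]} & 0.19 & 0.069 & 0.059 & 0.968 & 0.915
\end{array}
\]
Because $1/\lambda\le1.6$ and $J/\ell\le1-1.6G$, the last two columns prove \eqref{e:num}.

If $\ell\ge0.625$, then \eqref{e:num} reads $2(\ell-h)^2/\ell\ge1.01J$, and it holds at $\ell=0.625$. The left side has derivative at least $2-0.106/\ell^2$ in $\ell$. We have $z_1\le1.64$, and on $[1,1.64]$ both $\kappa\ge0.77$ and $-(\log\kappa)'\le0.6$. Hence $\partial_\ell J=1-(\log\kappa)'(z_1)J\le1+0.78\ell$. The concave function $2-0.106/\ell^2-1.01(1+0.78\ell)$ is positive at $0.625$ and at $10/9$, so the inequality persists.
\end{proof}

\subsection{Second variation along a plane rotation}

Let $g_{ab}:=\Cov(\beta_a,\phi'(V_b))$. Fix $(i,j)$ with $p:=p_{ij}<1$, and put $\omega:=W_{ij}$ and $r:=W^Te_i$. Let $B:=e_iw_j^T-w_je_i^T$, so that $\|B\|^2=2(1-p)$. Dots denote derivatives at $s=0$ along $e^{sB}W=We^{sW^TBW}$. Direct multiplication gives
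\[
\dot W=e_ie_j^T-w_jr^T,\qquad\ddot W=2\omega e_ie_j^T-e_ir^T-w_je_j^T-\omega\dot W .
\]
The column sums of $(p_{ab})$ are constant along the curve, so we may replace $\E[\beta_a\phi'(V_b)]$ by $g_{ab}$ when differentiating. Thus
\[
\dot F=2\sum_{a,b}g_{ab}W_{ab}\dot W_{ab},\qquad
\ddot F=\sum_b\E[\phi''(V_b)\dot V_b^2]+2\sum_{a,b}g_{ab}\big(\dot W_{ab}^2+W_{ab}\ddot W_{ab}\big).
\]
The two parts of the last sum are
\begin{align*}
\sum_{a,b}g_{ab}\dot W_{ab}^2&=(1-2p)g_{ij}+\sum_{a,b}g_{ab}p_{aj}p_{ib},\\
\sum_{a,b}g_{ab}W_{ab}\ddot W_{ab}&=2pg_{ij}-\sum_bg_{ib}p_{ib}-\sum_ag_{aj}p_{aj}-\tfrac12\omega\dot F .
\end{align*}
Since $(p_{ab})$ is doubly stochastic, we obtain
\[
\ddot F+\omega\dot F=\sum_b\E[\phi''(V_b)\dot V_b^2]+2\sum_{a\ne i,\,b\ne j}p_{aj}p_{ib}\,(g_{ij}-g_{ib}+g_{ab}-g_{aj}).
\]
Suppose that $g_{ij}$ is largest in both its row and its column. Then $p$ is the largest weight of column $j$. In the notation of Lemma~\ref{l:one} for that column, $\dot V_j=2\omega(1-p)(\beta_i-U)$. Keep only $b=j$ in the first sum, and use $g_{ij}-g_{ib}+g_{ab}\ge0$ in the second. Lemma~\ref{l:one} yields
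\begin{equation}\label{e:curv}
\ddot F+\omega\dot F\ge2(1-p)^2\Big\{2p\,\E[\phi''(V_j)(\beta_i-U)^2]-\sum_{a\ne i}q_ag_{aj}\Big\}\ge c\,p(1-p)^2 .
\end{equation}

\subsection{Combined bound}

Let $W$ be $\gamma$-critical, and put $\eta:=C_1\gamma$ for a large constant $C_1\ge2$. The hypothesis $\gamma\le c/R$ lets us make $R\eta$ smaller than any given constant. Call a column $b$ \emph{settled} if $\max_ap_{ab}\ge1-\eta$.

Suppose that some column is unsettled. Choose $(i,j)$ to maximize $g_{ab}$ over all rows $a$ and all unsettled columns $b$. Then $1/R\le p<1-\eta$ and $g_{ij}\ge c/R$. Since $p>\eta$, no settled column $b$ has its largest entry in row $i$. For such a column, $g_{ib}\le\Lambda\eta\le g_{ij}$. So \eqref{e:curv} applies and gives
\[
c\,p(1-p)^2\le2\gamma(1-p)+2\gamma^2\le3\gamma(1-p).
\]
But $p(1-p)\ge\eta/2$, which is a contradiction for large $C_1$.

Hence every column is within squared distance $2\eta$ of a signed coordinate vector. These coordinates are distinct because $\eta<1/2$. Therefore $\|W-\Pi\|^2\le2R\eta$ for some $\Pi$. Letting $\gamma\downarrow0$ gives the last assertion of the theorem.

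\section{Proof of Proposition~\ref{p:small}}

Take $\Wt=I$. Let $\bar W$ be the direct sum of $I_{R-7}$ and the orthogonal circulant with first row $\frac12(-1,1,1,0,1,0,0)$. We first show that $\bar W$ is isolated among the orthogonal matrices $W$ with the same support.

In the $7\times7$ block, any two rows $a,b$ share exactly two columns $j,k$, and these columns share exactly those rows. Orthogonality gives $|W_{aj}W_{bj}|=|W_{ak}W_{bk}|$ and $|W_{aj}W_{ak}|=|W_{bj}W_{bk}|$. Hence $|W_{aj}|=|W_{bk}|$ and $|W_{ak}|=|W_{bj}|$. Apply this to rows $a,a+d$ and columns $a+d,a+2d$ modulo $7$, for $d\in\{1,2,4\}$. The first identity makes the modulus constant on each nonzero cyclic off-diagonal, and the second equates it with the moduli on the main diagonal. So all nonzero moduli equal $1/2$.

Let $\sigma=0$. As $\tau\downarrow0$, the normalized cost
\[
\frac{\theta R-2F(W)}{\tau^2}=\sum_k\E\min\{(w_k^Ty_n)^2/\tau^2,1\}
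\]
increases to $H(W):=\sum_k\{1-(1-\theta)^{\|w_k\|_0}\}$. Every orthogonal $W$ on a small sphere about $\bar W$ has strictly larger support than $\bar W$, so $H(W)>H(\bar W)$. By continuity of the normalized cost, monotonicity and compactness, for small $\tau$ that cost exceeds $H(\bar W)$ on the whole sphere. Then $F(\bar W)$ exceeds the maximum of $F$ on the sphere, and this remains true for small $\sigma$. So $F$ has a local maximizer inside the sphere.

That maximizer is not global. Strict convexity gives $\E\phi(V_b)\le\E\phi(\beta_1)$, with equality only if $w_b$ is a signed coordinate vector.

\section{Proof of Theorem~\ref{t:esc}}

We write $\p$ for any quantity of the form $C(R/\gamma)^{C_0}$, and $\q$ for any of the form $C(N\gamma^{-1}\log L)^{C_0}$. In each lemma, those in the conclusion may depend on those in the hypotheses. Only finitely many occur, so the assumption on $L$ lets us take them all below $L^{1/100}$. Pixels lying in no patch play no role, and we set $u=0$ there. Every pixel is then sub-Gaussian.

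We first analyze the run on images $\bar x_l$ rounded to a very fine lattice $\Delta\mathbb Z^N$, where $e^{-\q}\le\Delta\le L^{-2}$. We show that each step retains some randomness, and that a run can stay near a saddle only if this randomness falls in a thin set. The rounding is only a device of the proof, and it is removed in Section~\ref{s:round}.

\subsection{Smoothness and concentration}

Let $m(w,\rho):=\E\hat m(w,\rho)$ and $M_t:=\E\hat M_t$, both for unrounded images. Let $M:=\nabla F$, whose columns are $m(w_k,\tau)$. Given $u$, the response $w^Ty_n$ is Gaussian with standard deviation $\sigma\|w\|$. Differentiating this Gaussian integral shows that $m$ and its first two derivatives are bounded by $\p$ for $1/2\le\|w\|\le2$ and $\rho\in[\tau,\tau+1]$.

The function $F$ is convex on $\RR^{R\times R}$. For a column $w$ as above and a unit direction $e$, its Hessian is at least the average over $n$ of $\E[(e^Ty_n)^2\one\{|w^Ty_n|>\tau\}]$. Given $u$, the indicator equals one with probability at least $c$, and $e^Ty_n$ has density at most $1/\sigma$. So the Hessian is at least $c$. Applying this on the first quarter of a segment gives, for orthogonal $W,W'$,
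\begin{equation}\label{e:conv}
F(W')\ge F(W)+\langle M(W),W'-W\rangle+c\|W'-W\|^2 .
\end{equation}

Put $\zeta:=\hat m-m$. Call a dataset \emph{regular} if all its images have norm at most $\q$ and
\begin{equation}\label{e:reg}
\|\zeta(w,\rho)\|\le\q L^{-1/2},\qquad\|\zeta(w,\rho)-\zeta(w',\rho')\|\le\q\big(\sqrt{d/L}+1/L\big)
\end{equation}
for all unit $w,w'$ and all $\rho,\rho'\in[\tau,\tau+1]$, where $d:=\|w-w'\|+|\rho-\rho'|$.

\begin{lemma}\label{l:reg}
The rounded dataset is regular with probability at least $1-1/L$, with $\q$ independent of $\Delta$. The same holds for the unrounded dataset.
\end{lemma}

\begin{proof}
Truncate to $\|x\|\le\q$, which fails with probability at most $L^{-10}$ and changes the means by at most $L^{-2}$. Moving $(x,w,\rho)$ by at most $d\le3$ then changes $\Phi(x;w,\rho)w$ by at most
\[
b:=\q\big(d+\one\{\min_n\big||w^Ty_n|-\rho\big|\le\q d\}\big).
\]
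Since $w^Ty_n$ has bounded density, $\E b$ and $\E b^2$ are at most $\q d$. Take an $L^{-2}$-net of the pairs $(w,\rho)$, of size at most $e^{\q}$. Apply Bernstein's inequality and a union bound to three families: the summands at net points, their differences between pairs of net points, and the envelopes $b$ at net points with $d=\q L^{-2}$. The first two give \eqref{e:reg} on the net. The third shows that leaving the net and rounding the images cost at most $\q/L$.
\end{proof}

For a regular dataset, \eqref{e:sched} and \eqref{e:reg} give, for all $t$ and all orthogonal $W$,
\begin{equation}\label{e:close}
\|\hat M_t(W)-M(W)\|\le\q L^{-1/4}.
\end{equation}

\subsection{Anti-concentration for a reused dataset}

A \emph{query} is a pair $(w,\rho)$ with $\|w\|=1$ and $\rho\in[\tau,\tau+1]$. Its \emph{answer} is $\sum_l\Phi(\bar x_l;w,\rho)\in\Delta^2\mathbb Z^{R\times R}$, which determines $\hat m(w,\rho)$.

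\begin{lemma}\label{l:anti}
There is $c_0=c_0(\sigma,\tau)>0$ with the following property. Let a deterministic procedure ask at most $\q$ queries, each chosen from the earlier answers, and let $\pi$ be the list of answers. Suppose that $\pi$ determines
\begin{itemize}
\item a new query $(w,\rho)$, with $\rho$ at distance at least $\eta:=L^{-1/4}/\q$ from all the earlier thresholds; and
\item a unit vector $e$ and a set $\mathcal B\subset\RR^R$ such that
\begin{equation}\label{e:thin}
|e^T(b-b')|\le\frac{c_0}R\|b-b'\|+\q L^{-3/4}\qquad\text{for all }b,b'\in\mathcal B .
\end{equation}
\end{itemize}
Then the probability that the dataset is regular and $\hat m(w,\rho)\in\mathcal B$ is at most $\q L^{-1/16}$.
\end{lemma}

\begin{proof}
In Steps 1 and 2 we fix a value of $\pi$, and hence all the queries, without conditioning on it. Let $\Phi(x)$ be the list of the matrices $\Phi(x;\cdot,\cdot)$ for the old queries and the new one. Let $S_j$ be a sum of $j$ independent copies of $\Phi(\bar x)$, and fix an integer $L_0\in[L/\q,L]$. Say that a law is \emph{$\epsilon$-invariant} under a vector if shifting by that vector moves it by at most $\epsilon$ in total variation.

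\emph{Step 1: typical shifts.} For a lattice point $x$, let $\delta(x)$ be the total variation distance between $S_{L_0-1}+\Phi(x)$ and $S_{L_0}$. An integer variable $Z$ has entropy at most $C\log(2+\E|Z|)$, so $S_{L_0}$ has entropy at most $\q$. By independence and symmetry, its mutual information with any one of its $L_0$ images is at most $\q/L_0$. Pinsker's inequality gives
\begin{equation}\label{e:pinsker}
\E\,\delta(\bar x)^2\le\q/L .
\end{equation}

\emph{Step 2: a shift that the old queries cannot see.} The map $\Phi$ is piecewise quadratic. It jumps across at most $\q$ hyperplanes $\{a'^Tx=\rho'\}$, one for each query $(w',\rho')$, position $n$ and sign, with $a'=\pm P_n^Tw'$. Fix $n_0\in\Omega$ and single out $\{a^Tx=\rho\}$, where $a:=P_{n_0}^Tw$. Each of the others satisfies
\begin{equation}\label{e:sep}
|\rho-\rho'|\ge\eta\qquad\text{or}\qquad\|a-a'\|\ge R^{-3/2}.
\end{equation}
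This is clear for the old queries and for $a'=-a$. In the remaining case, $\pm a'$ is a nontrivial translate of $a$. Start at a pixel where $|a|\ge R^{-1/2}$ and repeat that translation. By the assumption on the filter size, we leave the patch within $R$ steps. So $|a|$ changes by at least $R^{-3/2}$ in some step, which gives \eqref{e:sep}.

With probability at least $1/2$, we have $|a^Tu|\le C$, $\|P_{n_0}u\|\le C\sqrt R$ and $\|u\|\le C\sqrt N$. Condition on such a $u$. The projection $x^\circ:=x+(\rho-a^Tx)a$ is then independent of $a^Tx$. We claim that, for a suitable $h=\eta/\q$, the following hold together with probability at least $1/2$:
\begin{itemize}
\item[(i)] $\|x^\circ\|\le C\sqrt N$ and $\|P_{n_0}x^\circ\|\le C\sqrt R$;
\item[(ii)] $x^\circ$ is at distance at least $10h$ from all the other hyperplanes;
\item[(iii)] $|e^TP_{n_0}x^\circ|\ge c/\sqrt R$.
\end{itemize}
Markov's inequality gives (i) with probability $0.9$. For (ii), let $s$ be the norm of the part of $a'$ orthogonal to $a$. If $s\le c\eta/\sqrt N$, then on (i) the number $a'^Tx^\circ$ is within $\eta/2$ of $\operatorname{sign}(a^Ta')\rho$. By \eqref{e:sep} and $\rho,\rho'\ge\tau$, it is then at least $\eta/2$ from $\rho'$. For larger $s$, it is Gaussian with standard deviation $\sigma s$, so it lies within $10h$ of $\rho'$ with probability at most $Ch\sqrt N/\eta$. We choose $h$ so that these probabilities sum to at most $0.1$. For (iii), let $s$ be the norm of the part of $e$ orthogonal to $w$. If $s\le c/\sqrt R$, then $|e^TP_{n_0}x^\circ|\ge\tau/2$ on (i). Otherwise the Gaussian density bound gives (iii), with a smaller $c$, with probability $0.9$. This proves the claim.

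Let $\mathcal G$ be the event that $u$ is as above, (i)--(iii) hold, and $\rho-a^Tx\in[2.4h,2.6h]$. Then $\PP(\mathcal G)\ge ch$. Let $v$ be the lattice vector nearest to $ha$. On $\mathcal G$, for $0\le j\le3$, the conditional Gaussian density at $x+jv$ is at least half that at $x$. Rounding commutes with lattice shifts, so \eqref{e:pinsker} gives
\[
\PP\big(\mathcal G,\ \delta(\bar x+jv)>\epsilon\big)\le2\,\PP(\delta(\bar x)>\epsilon)\le\q/(L\epsilon^2).
\]
For a suitable $\epsilon=\q L^{-3/8}$, these four events do not cover $\mathcal G$. We can therefore fix a point of $\mathcal G$ for which all four lattice points $x^{(j)}:=\bar x+jv$ have $\delta(x^{(j)})\le\epsilon$. The law of $S_{L_0-1}$ is then $2\epsilon$-invariant under each $\Phi(x^{(j)})-\Phi(x^{(j')})$. Hence it, and also the law of $S_{L_0}$, is $8\epsilon$-invariant under the third difference
\[
\Gamma:=\Phi(x^{(3)})-3\Phi(x^{(2)})+3\Phi(x^{(1)})-\Phi(x^{(0)}).
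\]
The four points lie on the same side of every other hyperplane, and only $x^{(3)}$ has $a^Tx>\rho$. Third differences annihilate quadratics. So $\Gamma$ is zero for every old query, and it equals $yy^T$ for the new one, where $y:=P_{n_0}x^{(3)}$.

Call a value of the old part of $S_{L_0}$ \emph{good} if, given that value, the new part is $16\epsilon$-invariant under $yy^T$. Since $\Gamma$ does not move the old part, the total variation for the joint law is the mean of the conditional ones. The old part is therefore good with probability at least $1/2$.

\emph{Step 3: adaptivity.} Regular datasets produce at most $e^{\q}$ values of $\pi$. Split the images into $n_1$ fixed groups of size $L_0=\lfloor L/n_1\rfloor$ and a remainder. For each fixed $\pi$, the probability that no group has a good old part is at most $2^{-n_1}$. Take $n_1=\q$ large enough. Then, outside an event of probability $1/L$, each of these values of $\pi$ has a good group.

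Fix $\pi$ again. The procedure produces $\pi$ exactly when the old parts of the groups and of the remainder, computed for the queries of $\pi$, add up to $\pi$. Condition on any values of these parts that add up to $\pi$ and include a good one. The groups remain independent, so the conditional law of $\hat m(w,\rho)$ is $16\epsilon$-invariant under
\[
z:=yy^Tw/(L|\Omega|).
\]
We have $\|z\|\ge1/(\q L)$. By (i) and (iii), $|e^Tz|\ge(2c_0/R)\|z\|$, and this defines $c_0$. By \eqref{e:thin}, for some integer $j_0\le\q L^{1/4}$ the sets $\mathcal B+jj_0z$, $j=0,1,\dots$, are disjoint. Summing the conditional probabilities of the first $n_2$ of them shows that $\mathcal B$ has conditional probability at most
\[
1/n_2+16\epsilon j_0n_2\le1/n_2+\q L^{-1/8}n_2 .
\]
Take $n_2=\lceil L^{1/16}\rceil$, and sum over the disjoint conditioning events for all $\pi$.
\end{proof}

\subsection{Two runs near a saddle}

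We will fix a radius $r=1/\p$ and a horizon $T_1\le\p\log L$. Call a run \emph{slow at $t$} if $\|W_{t+s}-W_t\|\le r$ for $0\le s\le T_1$. The matrix $W_{t+1}^T\hat M_t(W_t)$ is symmetric and positive semidefinite. By \eqref{e:close}, if a regular run is slow at $t$, then
\begin{equation}\label{e:slow}
W_t^TM(W_t)\ \text{is within $\p r$ of a symmetric positive semidefinite matrix.}
\end{equation}
Here and in the next proof, the factors $\p$ do not depend on $r$, which is chosen last. Call a rounded dataset \emph{trapped at $t$} if it is regular, its run is slow at $t$, and $F''_{W_t}(A)>\gamma/2$ for some unit skew-symmetric $A$. For such a dataset write
\[
V_s:=W_{t+s},\qquad\zeta_s:=\hat M_{t+s}(V_s)-M_{t+s}(V_s).
\]

\begin{lemma}\label{l:two}
For a suitable $T_1$ and all sufficiently small $r=1/\p$, the following holds. Consider two datasets that are trapped at $t$ with the same $W_t=W$, and mark the second by primes. There are $\nu\in[1/2,1)$, an index $k$ and a unit vector $e$, all depending only on $W$, such that with $\delta_s:=\nu^s\|\zeta_s-\zeta_s'\|$,
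\begin{equation}\label{e:twoa}
\max_{0\le s\le T_1}\nu^s\|V_s-V_s'\|\le\p\Big(\frac1L+\max_{0\le s<T_1}\delta_s\Big).
\end{equation}
If, moreover, $\zeta_0-\zeta_0'$ vanishes outside column $k$ and equals $b$ there, then
\begin{equation}\label{e:twob}
|e^Tb|\le\frac{c_0}R\|b\|+\p\Big(\frac1L+\max_{1\le s<T_1}\delta_s\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $S:=\sym(W^TM(W))$. On skew-symmetric matrices, define the self-adjoint operators
\[
\mathcal HA:=\skw\big(W^T\nabla^2F(W)[WA]\big),\qquad\mathcal SA:=(SA+AS)/2 .
\]
Then $cI\preceq\mathcal H\preceq\p I$ and $F_W''(A)=\langle A,(\mathcal H-\mathcal S)A\rangle$. Choose an $\mathcal H$-orthonormal basis $(E_j)$ with $\mathcal SE_j=\lambda_j\mathcal HE_j$, and let $\lambda_1$ be the smallest $\lambda_j$. Trapping gives $\lambda_1\le1-\gamma_1$ for a fixed $\gamma_1=1/\p\le1/2$, and \eqref{e:slow} gives $\lambda_1\ge-1/2$.

There are fewer than $R^2/2$ eigenvalues. So some $\nu\in[1-\gamma_1,1-\gamma_1/2]$ is at distance at least $\gamma_1/(4R^2)$ from every $|\lambda_j|$. In particular, $|\lambda_1|<\nu$. Put $T_1:=\lceil2\gamma_1^{-1}\log L\rceil$, so that $\nu^{T_1}\le1/L$.

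Let $A_s:=\skw(W^T(V_s-V_s'))$, and note that $A_0=0$. Since $(V_s+V_s')^T(V_s-V_s')$ is skew-symmetric,
\[
\|V_s-V_s'-WA_s\|\le r\|V_s-V_s'\| .
\]
Each run satisfies $\skw\{V_{s+1}^T(M_{t+s}(V_s)+\zeta_s)\}=0$. Subtract the two equations and expand about $W$, using \eqref{e:close} and \eqref{e:slow}. This gives
\begin{equation}\label{e:lin}
\mathcal SA_{s+1}=\mathcal HA_s+f_s,\qquad
\big\|f_s-\skw(W^T(\zeta_s-\zeta_s'))\big\|\le\p r\big(\|A_s\|+\|A_{s+1}\|+\|\zeta_s-\zeta_s'\|\big).
\end{equation}
This step does not require $M(W)$ to be invertible. With $a_{j,s}:=\nu^s\langle\mathcal HE_j,A_s\rangle$, it becomes
\begin{equation}\label{e:rec}
(\lambda_j/\nu)\,a_{j,s+1}=a_{j,s}+\nu^s\langle E_j,f_s\rangle .
\end{equation}
If $|\lambda_j|>\nu$, solve \eqref{e:rec} forward from $a_{j,0}=0$. If $|\lambda_j|<\nu$, solve it backward from $|a_{j,T_1}|\le\p/L$. In both cases the geometric series sums to at most $4R^2/\gamma_1$. Therefore $\Theta:=\max_s\nu^s\|A_s\|$ satisfies
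\[
\Theta\le\p\big(1/L+\max_s\delta_s+r\Theta\big).
\]
For small $r$ the last term is absorbed, which proves \eqref{e:twoa}.

Next take $j=1$ and $s=0$ in \eqref{e:rec}, and bound $a_{1,1}$ by the backward solution:
\[
|\langle E_1,f_0\rangle|\le|a_{1,1}|\le\p\big(1/L+\max_{s\ge1}\delta_s+r\Theta\big).
\]
By \eqref{e:lin} and the bound on $\Theta$,
\[
|\langle WE_1,\zeta_0-\zeta_0'\rangle|\le\p r\delta_0+\p\big(1/L+\max_{s\ge1}\delta_s\big).
\]
Let $k$ index the longest column of $WE_1$, and let $e$ be its direction. That column has norm at least $1/\p$, so \eqref{e:twob} holds for small $r$.
\end{proof}

We also take $r$ small enough that \eqref{e:slow} implies $|F'_{W_t}(A)|\le\gamma^2/2$ for all unit $A$.

\subsection{Escape of the rounded run}

\emph{Most times are slow.} By the definition of $\Q$, we have $\langle\hat M_t(W_t),W_{t+1}-W_t\rangle\ge0$. For a regular dataset, \eqref{e:conv} and \eqref{e:close} then give
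\[
F(W_{t+1})-F(W_t)\ge c\|W_{t+1}-W_t\|^2-\q L^{-1/4}.
\]
Since $0\le F\le CR$, the squared lengths of the first $\lfloor L^{1/10}\rfloor$ steps sum to at most $CR$. If the run is not slow at $t$, the next $T_1$ squared lengths sum to at least $r^2/T_1$. Hence, for $T:=\lceil CRT_1^2/r^2\rceil\le\p\log^2L$ with a large enough $C$, the run is slow at half or more of the times $t<T$. We now fix $\Delta:=L^{-5T-5}$, which satisfies $\Delta\ge e^{-\q}$.

\emph{Trapping is unlikely.} Fix $t<T$. The sampling error at step $t$ is correlated with the errors at later steps, which might cancel it. To control this, the following procedure also asks about the future.
\begin{enumerate}
\item Ask the $tR$ queries of the algorithm that determine $W=W_t$.
\item If no dataset is trapped at $t$ with this $W_t$, put $\mathcal B:=\emptyset$. Otherwise fix one such dataset, as a function of $W$, and call its iterates $\tilde V_s$. Take $\nu,k,e$ from Lemma~\ref{l:two}.
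\item Ask the queries that give $\hat M_{t+s}(\tilde V_s)$ for $1\le s<T_1$, and those that give the columns of $\hat M_t(W)$ other than the $k$th.
\item Let the new query be $(w_k,\tau_{t,k})$. Let $\mathcal B$ be the set of values of $\hat m(w_k,\tau_{t,k})$ over all datasets that are trapped at $t$ and give the answers received so far.
\end{enumerate}
By \eqref{e:sched}, the new threshold differs from the others by at least $L^{-1/4}/\{R(T+T_1)\}^2$.

To check \eqref{e:thin}, take two datasets counted in $\mathcal B$. Compare each with the reference dataset. By \eqref{e:twoa} and the first bound in \eqref{e:reg},
\[
\|V_s-\tilde V_s\|+\|V_s'-\tilde V_s\|\le\q\nu^{-s}L^{-1/2}.
\]
For $1\le s<T_1$, the two datasets have the same value of $\hat M_{t+s}(\tilde V_s)$, and hence the same sampling error at $\tilde V_s$. The second bound in \eqref{e:reg} gives
\[
\delta_s\le\q\nu^s\big(\nu^{-s/2}L^{-3/4}+1/L\big)\le\q L^{-3/4}\qquad(1\le s<T_1).
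\]
Their matrices $\hat M_t(W)$ differ only in column $k$, so \eqref{e:twob} gives \eqref{e:thin}.

If the actual dataset is trapped at $t$, then its value of $\hat m(w_k,\tau_{t,k})$ lies in $\mathcal B$. By Lemma~\ref{l:anti} and a union bound, it is trapped at some $t<T$ with probability at most $\q L^{-1/16}$. If it is regular and never trapped, then half or more of the rounded iterates satisfy
\begin{equation}\label{e:halfcrit}
|F'_{W_t}(A)|\le\gamma^2/2\quad\text{and}\quad F''_{W_t}(A)\le\gamma/2\qquad\text{for all unit }A .
\end{equation}

\subsection{Removal of the rounding}\label{s:round}

We use Li's bound \cite[Thm.~1]{Li}: for nonsingular square $B,B'$ with smallest singular values $s,s'$,
\begin{equation}\label{e:li}
\|\Q(B)-\Q(B')\|_F\le2\|B-B'\|_F/(s+s').
\end{equation}

\emph{The rounded run is well conditioned.} Suppose that $\hat M_t(W_t)$ has a singular value below $1/L$. Then some column $k$ is within $\sqrt R/L$ of the span of the others. For fixed $t$ and $k$, ask the queries that determine $W_t$ and those other columns, and let $e$ be a unit vector orthogonal to those columns. Lemma~\ref{l:anti} applies with $\mathcal B=\{b:|e^Tb|\le\sqrt R/L\}$. So, outside an event of probability $\q L^{-1/16}$, all these singular values are at least $1/L$ for $t<T$.

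\emph{The unrounded run has a margin.} Put $\omega:=L^{-2T-4}$. Say that a run has a \emph{near tie} if, at some step $t<T$, the modulus of a response is within $\omega$ of its threshold. Fix the images, and multiply them all by $\lambda\in[1,1+L^{-2}]$. Since $\Q$ ignores scale, $W_{t+1}$ depends on $\lambda$ only through $W_t$ and the set of responses that exceed their thresholds. Given $W_t$, that set grows with $\lambda$, so it takes at most $LNR+1\le L^2$ values. Thus $W_t$ takes at most $L^{2t}$ values as $\lambda$ varies.

For each such value and each response, a near tie confines $\lambda$ to an interval of length $C\omega$. The fraction of $\lambda$ with a near tie is therefore at most $CTL^{2T+2}\omega\le1/L$. Comparing Gaussian laws given $u$ shows that the scaling moves the law of the dataset by at most $\q/L$ in total variation. By Fubini's theorem, the unscaled run has a near tie with probability at most $\q/L$.

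\emph{The two runs stay together.} Exclude all the bad events above, and let $d_t$ be the distance between the rounded and unrounded iterates, so that $d_0=0$. As long as $\q(d_t+\Delta)<\omega$, the two runs keep the same responses. Their matrices $\hat M_t$ then differ by at most $\q(d_t+\Delta)$, and \eqref{e:li} gives $d_{t+1}\le L^2(d_t+\Delta)$. By induction,
\[
d_t+\Delta\le L^{3t}\Delta\le\omega/L\qquad(t\le T).
\]
Since $F$ has third derivatives bounded by $\p$, \eqref{e:halfcrit} makes the corresponding unrounded iterates $\gamma$-critical. The total failure probability is at most $\q L^{-1/16}\le L^{-1/20}$.

\section{Proof of Theorem~\ref{t:main}}

\subsection{Contraction near the true filters}

Use coordinates in which a given $\Wt\Pi$ is the identity. Let $v_a\in\{\sigma^2,1\}$ be the conditional variance of the $a$th noisy coefficient. Then
\[
m(w,\rho)_a=w_a\,\E\Big[v_a\,\psi_\rho'\Big(\sum_bw_b^2v_b\Big)\Big].
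\]
So $M_t(I)$ is a positive diagonal matrix, and $\Q(M_t(I))=I$. At the threshold $\tau$ we have $M(I)=\mu_1I$, and the derivative of $M$ in a skew-symmetric direction $A$ is $\mu_0A$, where
\[
\mu_1:=\E[v_1\psi_\tau'(v_1)],\qquad\mu_0:=\E[v_1]\,\E[\psi_\tau'(v_1)].
\]
Since $\psi_\tau'$ is strictly increasing, $0<\mu_0<\mu_1$. The derivative of $\Q\circ M$ along the orthogonal group at $I$ is thus $\mu_0/\mu_1$ times the identity. That of $\Q\circ M_t$ differs from it by at most $CR^{C_0}L^{-1/4}$.

Put $\varrho:=(1+\mu_0/\mu_1)/2<1$. By the derivative bounds on $m$, there is $r_0=cR^{-C_0}$ such that, for all $t$ and all orthogonal $W$ with $\|W-I\|\le r_0$,
\begin{equation}\label{e:contr}
\|\Q(M_t(W))-I\|\le\varrho\|W-I\|,
\end{equation}
and all singular values of $M_t(W)$ are at least $\mu_1/2$.

\subsection{Combined bound}

Apply Theorems~\ref{t:esc} and~\ref{t:land} with $\gamma=cr_0^2/R$. With probability at least $1-L^{-1/20}$, there are $\Pi$ and $t_0\le CR^{C_0}\log^2L$ such that $d_t:=\|W_t-\Wt\Pi\|$ satisfies $d_{t_0}\le r_0$.

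Consider the matrix of sampling errors at $\Wt$ with threshold $\tau$. In the true basis, each entry is an average of $L$ i.i.d.\ centered variables of sub-exponential norm at most $C$. This holds whatever the dependence between the patches of an image, by the triangle inequality for that norm. Bernstein's inequality bounds the Frobenius norm of the matrix by $CR\sqrt{\log L/L}$, with probability at least $1-1/L$. The norm is the same at every $\Wt\Pi$.

Suppose also that the dataset is regular, as in Lemma~\ref{l:reg}. Whenever $d_t\le r_0$, \eqref{e:reg}, \eqref{e:li} and \eqref{e:contr} give
\[
d_{t+1}\le\varrho d_t+CR\sqrt{\frac{\log L}L}+\q\sqrt{\frac{d_t+L^{-1/4}}L}
\le\frac{1+\varrho}2\,d_t+CR\sqrt{\frac{\log L}L}.
\]
The second inequality uses $\q\sqrt{d_t/L}\le\frac{1-\varrho}2d_t+\q/L$ and $\q L^{-5/8}\le L^{-1/2}$. The iterates therefore stay within distance $r_0$. After $C\log L$ further steps, $d_t\le CR\sqrt{\log L/L}$ for all later $t$. Squaring and dividing by $R$ gives \eqref{e:main}. The failure probability is at most $L^{-1/20}+2/L\le2L^{-1/20}$.

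\end{document}
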